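# EVALUATION COUNTS THAT ARE OPTIMAL IN HIGH DIMENSION FOR MINIMIZING THE GAUSSIAN CONVOLUTION OF A BOUNDED FUNCTION OVER A BALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be the convolution of a Borel function $f:\mathbb R^n\to[-1,1]$ with the standard Gaussian kernel, and suppose that only values of $f$ can be computed. Maggiar, Wächter, Dolinskaya, and Staum proved, without a rate, that the limit points of a trust-region method based on importance sampling are almost surely stationary for $F$ on a compact convex set. Variance reduction leads to a cost of order $n\varepsilon^{-3}$ evaluations for an $\varepsilon$-stationary point.

We show that on a Euclidean ball of radius $R\ge1$ the dimension has to be paid for only once. A feasible point that is $\varepsilon$-stationary in expectation can be found with $O(n\varepsilon^{-2}+\varepsilon^{-12})$ evaluations. A feasible point that is globally $\varepsilon$-optimal in expectation can be found with $O(nR^2\varepsilon^{-2}+(e^{R^2}/\varepsilon)^{78})$ evaluations, if arithmetic is not counted. The terms containing $n$ are optimal up to constant factors when $n\ge R^2$ and, respectively, $\varepsilon R$ or $\varepsilon$ is below an absolute constant. The second bound does not extend to all convex sets: for $R\ge10$ and large $n$, some polytopes inside the ball require $\Omega(ne^{R^2/32})$ evaluations at constant accuracy.

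**Key words.** Derivative-free optimization; Gaussian smoothing; importance sampling; evaluation complexity; global optimization; transportation inequality

**AMS subject classifications.** 90C15, 90C26, 90C56, 90C60

## 1. Introduction.

The subject of this paper is the number of function evaluations needed to solve

$$\min_{x\in C}F(x),\qquad F(x)=\mathbb E f(x+\sigma Z),\quad Z\sim\mathcal N(0,I),\tag{1.1}$$

where $C\subset\mathbb R^n$ is compact and convex. The Borel function $f$ is a black box that can be evaluated anywhere in $\mathbb R^n$ and may be discontinuous. We measure lengths in units of $\sigma$, so that $\sigma=1$. The optimal value is $F_*$, and stationarity is measured by

$$\chi(x)=\max\{-\nabla F(x)^Td:\ x+d\in C,\ \|d\|\le1\}.\tag{1.2}$$

Maggiar, Wächter, Dolinskaya, and Staum [14] designed a trust-region algorithm for (1.1). Their main result [14, Theorem 3.12] assumes that

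$$|f(y)|\le K_f\exp(a_f\|y\|)\tag{1.3}$$

for some constants $K_f,a_f$. It states that, with probability one, $\chi$ vanishes at every limit point of the iterates. It does not bound the number of evaluations, and it does not exclude saddle points or poor local minima.

We address both questions with new algorithms. An evaluation count requires a scale for $f$. Except in Corollary 3.8, we therefore work under the following assumption, where $B_R=\{x:\|x\|\le R\}$.

ASSUMPTION 1. *We have $|f|\le1$, $C\subseteq B_R$ with $R\ge1$, and $0<\varepsilon\le1/4$.*

The key contributions concern $C=B_R$.

1. **Stationary points (Theorem 3.5).** For every $R$, a point $\hat x\in C$ with $\mathbb E\chi(\hat x)=O(\varepsilon)$ can be found with $O(n\varepsilon^{-2}+\varepsilon^{-12})$ evaluations. If $n\ge R^4\varepsilon^{-2}$, then $O(n\varepsilon^{-2}+R^2\sqrt n\,\varepsilon^{-5})$ evaluations suffice.
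2. **Global minimizers (Theorem 3.7).** A point $\hat x\in C$ with $\mathbb EF(\hat x)-F_*=O(\varepsilon)$ can be found with $O(nR^2\varepsilon^{-2}+(e^{R^2}/\varepsilon)^{78})$ evaluations. This method solves a nonconvex subproblem globally, and we do not bound its arithmetic cost.
3. **Optimality (Theorem 4.2).** Let $n\ge R^2$. Expected error below $\varepsilon$ requires $\Omega(n\varepsilon^{-2})$ evaluations in the first task if $\varepsilon R\le1/200$. It requires $\Omega(nR^2\varepsilon^{-2}+e^{R^2/200})$ evaluations in the second task if $\varepsilon\le1/100$.

For general $C$ we obtain global $\varepsilon$-optimality with $O(n(e^{R^2}/\varepsilon)^4)$ evaluations. Theorem 4.3 shows that the product of $n$ and an exponential in $R^2$ cannot be avoided there. Under (1.3) alone, Corollary 3.8 gives iterates whose limit points are almost surely global minimizers, which contains the conclusion of [14, Theorem 3.12].

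### 1.1. Motivation: The Price of the Dimension.

Estimating one gradient of $F$ to accuracy $\varepsilon$ takes about $n\varepsilon^{-2}$ evaluations. Importance sampling makes these evaluations useful within a distance of order one. An iterate, however, may have to travel a distance of order $1/\varepsilon$, and this suggests the total $n\varepsilon^{-3}$.

We avoid this product by never computing the iterates accurately. The error of a Gaussian gradient estimate is long, but it is close to an isotropic Gaussian vector, and $F$ is insensitive to such errors. A search can therefore be steered with far fewer than $n$ evaluations per step when $n$ is large. The dimension is paid for at the end, when the result has to be made feasible.

### 1.2. Smoothing.

Let $F_\tau(x)=\mathbb Ef(x+\sqrt\tau Z)$, so that $F=F_1$ and $\partial_\tau F_\tau=\frac12\Delta F_\tau$. Parseval's identity for the Hermite expansion of $z\mapsto f(x+\sqrt\tau z)$ reads

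$$\sum_{j\ge0}\frac{\tau^j}{j!}\|\nabla^jF_\tau(x)\|^2=\mathbb Ef(x+\sqrt\tau Z)^2,\tag{1.4}$$

with Frobenius norms on tensors. For $|f|\le 1$ and $\tau\ge1$, this and the Cauchy–Schwarz inequality give

$$\|\nabla F_\tau\|\le1,\qquad\|\nabla^2F_\tau\|\le\sqrt2,\qquad|\Delta F_\tau|\le\sqrt{2n},\qquad\|\nabla\Delta F_\tau\|\le\sqrt{6n}.\tag{1.5}$$

### 1.3. Derivative-Free Optimization.

Convergence theory for smoothed discontinuous objectives has been developed further by Andrieu et al. [1] and by Miasojedow and Zakrzewski [15]. The latter use compactly supported kernels and obtain a rate of order $\varepsilon^{-4}$, up to logarithms.

The exponent drops to three when likelihood ratios are combined with recursive variance reduction. Xu, Gao, and Gu [19] did this for constrained policy search, including its parameter-based form; see [6, 16] for recent work on such methods. The bounds involve the second moment of the score of the sampling density, which is $n$ for our kernel. For (1.1), the technique therefore offers a count of order $n\varepsilon^{-3}$, and we know of no smaller published bound in high dimension. Theorem 3.5 improves on it when $n\gg R^4\varepsilon^{-4}$.

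The same product $n\varepsilon^{-3}$ appears for Goldstein stationarity of Lipschitz objectives, both without constraints [12] and with them [4]. Zhang et al. [21] prove that products of dimension and accuracy are necessary on balls, for that criterion and for generic smooth stochastic objectives. Our results show that a Gaussian convolution behaves differently.

Feng et al. [10] prove uniform convergence of importance sampling approximations and convergence of their minimizers. Our upper bound for general $C$ and Corollary 3.8 are routine developments of that approach. Carmon et al. [5] use Gaussian reweighting inside small balls for convex problems.

Several of our tools are borrowed. De, Mossel, and Neeman [7, 8] showed how to work with gradients of a smoothed function implicitly, through inner products that cost a dimension-free number of queries. Steps 1–3 of Algorithm 2 adapt their idea; their algorithms do not output the directions themselves. That the trace of the Hessian governs the effect of isotropic noise is known in zeroth-order optimization [20]. Our coupling is supplied by Talagrand's inequality [17]. Lemma 4.1 uses a nearly linear instance, as in [9], and the calculation behind the van Trees inequality [11].

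What we add is a way to search under a constraint with implicit iterates, and to convert the result into an explicit feasible point at the optimal cost.

### 1.4. Notation and Structure of the Paper.

Vector norms are Euclidean, and $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$. The letter $c$ and the symbols $O$ and $\Omega$ refer to positive absolute constants. We write $t_+=\max\{t,0\}$ and $K=\lceil e^{R^2}/\varepsilon\rceil$, and note that $K\ge2R^2/\varepsilon$.

Section 2 describes the algorithms and Section 3 analyzes them. Section 4 contains the lower bounds, and Section 5 concludes.

## 2. Description of the Algorithms.

### 2.1. Implicit Iterates.

Fix $\tau\in\{\frac12,1\}$ and let

$$g_\tau(v)=\mathbb E[f(v+\sqrt\tau Z)Z]=\sqrt\tau\,\nabla F_\tau(v).$$

By (1.4), $\|g_\tau(v)\|\le1$. A *plan* is a finite nonnegative combination $\mu=\sum_i\mu_i\delta_{v_i}$ of point masses, with mass $|\mu|=\sum_i\mu_i$. It represents the point

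$$x(\mu)=-\sum_i\mu_i\,g_\tau(v_i).\tag{2.1}$$

The algorithms know $\mu$, but they do not know $x(\mu)$.

### 2.2. Monte-Carlo Realization.

A *signed sample* from $\mu$ costs one evaluation and is generated as follows. Choose $i$ with probability $\mu_i/|\mu|$ and draw $Z\sim\mathcal N(0,I)$. Then draw a sign $b\in\{-1,1\}$ with mean $f(v_i+\sqrt\tau Z)$ and return $S=bZ$. An *$m$-sample realization* of $\mu$ is

$$X=-\frac{|\mu|}{m}\sum_{j=1}^mS_j,$$

where the $S_j$ are fresh independent signed samples. Its mean is $x(\mu)$. The zero plan is realized by $X=0$ at no cost, and for it we set $\rho=0$ below.

LEMMA 2.1. *Let $X$ be an $m$-sample realization of $\mu$. Put $x=x(\mu)$, $\rho=|\mu|^2/m$, and $r=(\|x\|^2+\rho n)^{1/2}$. Then*

(a) $\|X-x\|_{L^2}\le\sqrt{\rho n}$;

(b) $\big\|\,\|X\|-r\,\big\|_{L^2}\le3\sqrt\rho$;

(c) $\|F(X)-F(x)\|_{L^2}$ *and* $\|\nabla F(X)-\nabla F(x)\|_{L^2}$ *are at most* $4\sqrt\rho+2\rho\sqrt n$.

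*Proof.* Part (a) follows from $\mathbb E\|S\|^2=n$.

Given $i$, the density of $S$ relative to $\mathcal N(0,I)$ is

$$1+\tfrac12\big(f(v_i+\sqrt\tau z)-f(v_i-\sqrt\tau z)\big)\le2.$$

The same bound holds after averaging over $i$. Talagrand's inequality [17] states that a law with density $p$ relative to $\mathcal N(0,I)$ can be coupled to $\mathcal N(0,I)$ with mean squared distance at most $2\,\mathbb E[p(Z)\log p(Z)]$. Hence we can write $S_j=W_j+D_j$, with independent identically distributed pairs $(W_j,D_j)$ such that

$$W_j\sim\mathcal N(0,I),\qquad\mathbb E\|D_j\|^2\le2\log2\le2.$$

Since $\mathbb ED_j=\mathbb ES_j$, we obtain

$$X=x+\sqrt\rho\,W+e,\qquad W=-m^{-1/2}\sum_jW_j,\qquad e=-\frac{|\mu|}m\sum_j(D_j-\mathbb ED_j).$$

Here $W\sim\mathcal N(0,I)$ and $\|e\|_{L^2}\le\sqrt{2\rho}$.

Let $Y=\|x+\sqrt\rho W\|$. Then $\mathbb EY^2=r^2$, and the Gaussian Poincaré inequality gives $\operatorname{Var}Y\le\rho$. Thus

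$$\mathbb E(Y-r)^2=2r(r-\mathbb EY)\le2\operatorname{Var}Y\le2\rho.$$

Together with $|\,\|X\|-Y|\le\|e\|$, this proves (b).

For (c) we use (1.5). Replacing $X$ by $x+\sqrt\rho W$ changes $\nabla F$ by at most $2\sqrt\rho$ in $L^2$. By the Poincaré inequality, $\nabla F(x+\sqrt\rho W)$ is within $\sqrt{2\rho}$ of its mean $\nabla F_{1+\rho}(x)$ in $L^2$. By the heat equation, this mean is within $\frac12\rho\sqrt{6n}$ of $\nabla F(x)$. For $F$ the three corresponding bounds are $\sqrt{2\rho}$, $\sqrt\rho$, and $\frac12\rho\sqrt{2n}$. ∎

Define

$$m(\omega)=\big\lceil\omega^2(\varepsilon^{-2}+\sqrt n\,\varepsilon^{-1})\big\rceil.\tag{2.2}$$

If $m\ge m(|\mu|)$, then $\sqrt\rho\le\varepsilon$ and $\rho\sqrt n\le\varepsilon$. The bounds in (b) and (c) then become $3\varepsilon$ and $6\varepsilon$, although $X$ may be far from $x$.

### 2.3. Feasibility.

For a parameter $s>0$, lift a plan to

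$$z(\mu)=\big(x(\mu),\,s|\mu|\big)\in\mathbb R^{n+1}.\tag{2.3}$$

By Lemma 2.1(b), a realization with $n/s^2$ samples has norm close to $\|z(\mu)\|$. We therefore impose the ball constraint on $z(\mu)$. The extra coordinate reserves room for the sampling error of the final realization.

Let $\kappa(t)=R/\max\{R,t\}$, so that $\kappa(\|z\|)z$ is the projection of $z$ onto the ball of radius $R$. For $t,t'\ge0$,

$$t\,|\kappa(t)-\kappa(t')|=\frac{tR\,\big|\max\{R,t\}-\max\{R,t'\}\big|}{\max\{R,t\}\max\{R,t'\}}\le|t-t'|.\tag{2.4}$$

### 2.4. Model Construction.

For global minimization we use truncated importance weights. Let $y_1,\dots,y_J$ be independent $\mathcal N(0,I)$ vectors, let $\Lambda\ge1$, and put $\theta(t)=\min\{e^t,\Lambda\}$. Define

$$\tilde F(x)=\frac1J\sum_{j=1}^Jf(y_j)\,\theta\big(x^Ty_j-\tfrac12\|x\|^2\big).\tag{2.5}$$

To evaluate this model at $x(\mu)$, only inner products are needed. Given estimates $a_{ij}$ of $g_\tau(v_i)^Ty_j$, set

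$$p_j(\mu)=-\sum_i\mu_ia_{ij},\qquad r(\mu)=\Big(\frac1J\sum_jp_j(\mu)^2\Big)^{1/2},$$

$$\hat F(\mu)=\frac1J\sum_jf(y_j)\,\theta\big(p_j(\mu)-\tfrac12r(\mu)^2\big).\tag{2.6}$$

### 2.5. Complete Algorithms.

Both algorithms are for $C=B_R$.

ALGORITHM 1 (Stationary point).

**Parameters:** Let $\tau=1$ and $T=\lceil\varepsilon^{-2}\rceil$. Let $N=\lceil n\varepsilon^{-2}\rceil$ if $n\ge R^4\varepsilon^{-2}$, and $N=\lceil n\varepsilon^{-2}\rceil+m(\varepsilon^{-2})$ otherwise. Let $s=\sqrt{n/N}$.

**Step 0: Initialization.** Set $\mu^0=0$. Carry out Steps 1 and 2 for $k=0,\dots,T-1$, with $\omega_k=|\mu^k|$.

**Step 1: Norm estimate.** Draw an $m(\omega_k)$-sample realization $X_k$ of $\mu^k$. With $\rho_k=\omega_k^2/m(\omega_k)$, set

$$\hat\ell_k=\big((\|X_k\|^2-\rho_kn)_++s^2\omega_k^2\big)^{1/2},\qquad\hat\kappa_k=\kappa(\hat\ell_k).$$

**Step 2: Update.** Draw a new $m(\omega_k)$-sample realization $v_k$ of $\hat\kappa_k\mu^k$. Set $\mu^{k+1}=\hat\kappa_k\mu^k+\frac12\delta_{v_k}$.

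**Step 3: Output.** Choose $k$ uniformly from $\{1,\dots,T\}$. Draw an $N$-sample realization $X$ of $\mu^k$ and return $\hat x=\kappa(\|X\|)X$.

ALGORITHM 2 (Global minimizer).

**Parameters:** Let $\tau=\frac12$, $s=\varepsilon/R$, $M=K^6$, $J=K^{28}$, $\Lambda=K^4$, $h=K^{-11}$, and $N=\lceil n/s^2\rceil+m(K)$.

**Step 1: Sampling.** Independently draw $v_1,\dots,v_M\sim\mathcal N(0,\frac12I)$ and $y_1,\dots,y_J\sim\mathcal N(0,I)$. Evaluate every $f(y_j)$.

**Step 2: Inner products.** Write $f_i(z)=f(v_i+z/\sqrt2)$. Let $a_{ij}$ be the average of $K^{44}$ copies of

$$h^{-1}\big[f_i(hy_j+\sqrt{1-h^2}\,Z)-f_i(Z')\big],$$

each with fresh independent standard normal vectors $Z,Z'$.

**Step 3: Model minimization.** Call a plan supported on $v_1,\dots,v_M$ *admissible* if $r(\mu)^2+s^2|\mu|^2\le(R+2\varepsilon)^2$. Let $\hat\mu$ minimize $\hat F$ over the admissible plans.

**Step 4: Output.** Draw an $N$-sample realization $X$ of $\hat\mu$ and return $\hat x=\kappa(\|X\|)X$.

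In Step 3 the function $\hat F$ is continuous, and the admissible weights form a compact set containing zero. A minimizer therefore exists and can be chosen measurably. Admissible plans have mass at most $2R/s\le K$.

## 3. Algorithm Convergence.

Whenever a plan is random, Lemma 2.1 is applied conditionally on everything that precedes its realization.

### 3.1. Sample Average Approximation.

LEMMA 3.1. *Let $V$ be a fixed subspace of dimension $d$, and let $R'\ge1$. Then*

$$\mathbb E\sup_{x\in V\cap B_{R'}}|\tilde F(x)-F(x)|\le\frac{e^{R'^2}}\Lambda+\frac{4\Lambda R'(\sqrt d+R')}{\sqrt J}.$$

*Proof.* With $L=\exp(x^Ty_1-\frac12\|x\|^2)$ we have $F(x)=\mathbb E[f(y_1)L]$ and $\mathbb EL^2=e^{\|x\|^2}$. Since $(L-\Lambda)_+\le L^2/\Lambda$, the bias is at most $e^{R'^2}/\Lambda$.

Let $\epsilon_j$ be independent uniform signs. The contraction principle [13, Theorem 4.12] states that applying $\Lambda$-Lipschitz maps that vanish at zero to the coordinates $t_j$ increases $\mathbb E\sup_t|\sum_j\epsilon_jt_j|$ by a factor of at most $2\Lambda$. We symmetrize and apply it to the maps $t\mapsto f(y_j)(\theta(t)-1)$. This gives

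$$\mathbb E\sup_x|\tilde F(x)-\mathbb E\tilde F(x)|\le\frac2{\sqrt J}+\frac{4\Lambda}J\,\mathbb E\sup_x\Big|\sum_j\epsilon_j\big(x^Ty_j-\tfrac12\|x\|^2\big)\Big|.$$

The last expectation is at most $\sqrt J\,(R'\sqrt d+\frac12R'^2)$. The claim follows because $\Lambda R'^2\ge1$. ∎

### 3.2. Stationary Points.

This subsection concerns Algorithm 1. We first control the masses, and with them the cost.

LEMMA 3.2. *We have $s\le\varepsilon$. For every $k\le T$, the number $\rho=\omega_k^2/N$ satisfies $\sqrt\rho\le2\varepsilon$ and $\rho\sqrt n\le4\varepsilon$. The algorithm uses $O(n\varepsilon^{-2}+\varepsilon^{-12})$ evaluations. If $n\ge R^4\varepsilon^{-2}$, it uses $O(n\varepsilon^{-2}+R^2\sqrt n\,\varepsilon^{-5})$ evaluations.*

*Proof.* The bound on $s$ follows from $N\ge n\varepsilon^{-2}$. In all cases $\omega_k\le k/2\le\varepsilon^{-2}$, so the number of evaluations is at most

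$$N+2T\,m(\varepsilon^{-2})=O(n\varepsilon^{-2}+\sqrt n\,\varepsilon^{-7}+\varepsilon^{-8})=O(n\varepsilon^{-2}+\varepsilon^{-12}).$$

If $n<R^4\varepsilon^{-2}$, then $N\ge m(\omega_k)$, and the bounds on $\rho$ follow from (2.2).

Suppose that $n\ge R^4\varepsilon^{-2}$. Then $s\ge\varepsilon/\sqrt2$. Since $\hat\ell_k\ge s\omega_k$, we have

$$\omega_{k+1}=\hat\kappa_k\omega_k+\tfrac12\le R/s+\tfrac12\le2R/\varepsilon.$$

Hence $\rho\le4R^2/n$, which gives both bounds on $\rho$. Finally, $\sqrt n\ge1/\varepsilon$ implies $2T\,m(2R/\varepsilon)=O(R^2\sqrt n\,\varepsilon^{-5})$. ∎

Let $z_k=z(\mu^k)$ and $\kappa_k=\kappa(\|z_k\|)$. Write $\bar z_k=\kappa_kz_k=(x_k,\zeta_k)$ for the exact projection, and put $G(x,\zeta)=F(x)$. The next lemma shows that the unobserved points $\bar z_k$ follow a perturbed projected gradient method.

LEMMA 3.3. *We have $z_{k+1}=\bar z_k-\frac12\nabla G(\bar z_k)+e_k$ with $\|e_k\|_{L^2}\le19\varepsilon$.*

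*Proof.* By (2.1) and Step 2, the identity holds with

$$e_k=(\hat\kappa_k-\kappa_k)z_k-\tfrac12\big(\nabla F(v_k)-\nabla F(x_k),\,-s\big).$$

Set $\ell=\|z_k\|$, $r=(\|x(\mu^k)\|^2+\rho_kn)^{1/2}$, and $\vartheta=|\,\|X_k\|-r|$. Taking a positive part does not increase the distance to a nonnegative number. Therefore

$$|\hat\ell_k^2-\ell^2|\le\big|\|X_k\|^2-r^2\big|=\vartheta(\|X_k\|+r)\le\vartheta\big(\hat\ell_k+\ell+2\sqrt{\rho_kn}\big).$$

If $\max\{\hat\ell_k,\ell\}\le R$, then $\hat\kappa_k=\kappa_k$. Otherwise $\hat\ell_k+\ell\ge1$, and (2.4) gives

$$\|(\hat\kappa_k-\kappa_k)z_k\|\le|\hat\ell_k-\ell|\le\vartheta\big(1+2\sqrt{\rho_kn}\big).$$

By Lemma 2.1(b) and (2.2), the conditional $L^2$ norm of the left side is at most $3\sqrt{\rho_k}+6\rho_k\sqrt n\le9\varepsilon$.

The point $v_k$ is a fresh realization of a plan that represents $\hat\kappa_kx(\mu^k)$, whereas $x_k=\kappa_kx(\mu^k)$. Lemma 2.1(c) and (1.5) yield

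$$\|\nabla F(v_k)-\nabla F(x_k)\|_{L^2}\le6\varepsilon+9\sqrt2\,\varepsilon\le19\varepsilon.$$

Since $s\le\varepsilon$, we conclude that $\|e_k\|_{L^2}\le9\varepsilon+\frac{19}2\varepsilon+\frac12\varepsilon$. ∎

Define the multiplier $\gamma_k=2(\kappa_k^{-1}-1)\ge0$, so that $z_k-\bar z_k=\frac12\gamma_k\bar z_k$. Define also the residual

$$q_k=\|\nabla G(\bar z_k)+\gamma_k\bar z_k\|.$$

LEMMA 3.4. *We have $\frac1T\sum_{k=1}^T\mathbb Eq_k^2=O(\varepsilon^2)$.*

*Proof.* Let $d_k=\bar z_{k+1}-\bar z_k$. By Lemma 3.3,

$$z_{k+1}-\bar z_{k+1}=e_k-d_k-\tfrac12\nabla G(\bar z_k).\tag{3.1}$$

Since $\bar z_{k+1}$ is the projection of $z_{k+1}$ onto a convex set containing $\bar z_k$, the left side has a nonnegative inner product with $d_k$. Thus $\nabla G(\bar z_k)^Td_k\le2e_k^Td_k-2\|d_k\|^2$. With (1.5), this gives

$$G(\bar z_{k+1})-G(\bar z_k)\le2e_k^Td_k-\|d_k\|^2\le2\|e_k\|^2-\tfrac12\|d_k\|^2.$$

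Summing and using $|G|\le1$, we obtain

$$\sum_{k<T}\|d_k\|^2\le4+4\sum_{k<T}\|e_k\|^2.$$

Equation (3.1) also gives $q_{k+1}\le4\|d_k\|+2\|e_k\|$. The claim follows from Lemma 3.3 and $T\ge\varepsilon^{-2}$. ∎

We are ready for the first main result.

THEOREM 3.5. *Suppose Assumption 1 holds and $C=B_R$. Algorithm 1 returns $\hat x\in C$ with*

$$\mathbb E\chi(\hat x)=O(\varepsilon),$$

*using $O(n\varepsilon^{-2}+\varepsilon^{-12})$ evaluations of $f$. If $n\ge R^4\varepsilon^{-2}$, it uses $O(n\varepsilon^{-2}+R^2\sqrt n\,\varepsilon^{-5})$ evaluations.*

*Proof.* The counts are those of Lemma 3.2. Condition on the loop and on the index $k$ chosen in Step 3, and drop this index. The definition of $q$ gives

$$\|\nabla F(x)+\gamma x\|\le q,\qquad\gamma\zeta\le q,\qquad\gamma R\le1+q.\tag{3.2}$$

For the last inequality, note that $\gamma>0$ implies $\|\bar z\|=R$.

The final realization has $\rho n=s^2\omega^2$, so the number $r$ in Lemma 2.1 equals $\|z\|$. By Lemmas 2.1(b) and 3.2, the variable $\vartheta=|\,\|X\|-\|z\|\,|$ satisfies $\mathbb E\vartheta\le6\varepsilon$.

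By (2.4), $\|\hat x-\kappa X\|\le\vartheta$, where $\kappa=\kappa(\|z\|)$. Moreover, $\kappa X$ is an $N$-sample realization of $\kappa\mu$. That plan represents $x$ and has mass $\zeta/s\le\omega$. Parts (a) and (c) of Lemma 2.1, with (1.5), therefore give

$$\mathbb E\|\hat x-x\|\le6\varepsilon+\zeta,\qquad\mathbb E\|\nabla F(\hat x)-\nabla F(x)\|\le16\varepsilon+6\sqrt2\,\varepsilon\le25\varepsilon.\tag{3.3}$$

Let $d$ be feasible in (1.2) at $\hat x$. Then

$$\hat x^Td=\hat x^T(\hat x+d)-\|\hat x\|^2\le R(R-\|\hat x\|).$$

If $\gamma>0$, then $\|z\|>R$, and so $R-\|\hat x\|=(R-\|X\|)_+\le\vartheta$. In every case $\gamma\hat x^Td\le\gamma R\vartheta$. Writing $-\nabla F(\hat x)^Td=-(\nabla F(\hat x)+\gamma\hat x)^Td+\gamma\hat x^Td$, we find

$$\chi(\hat x)\le q+\|\nabla F(\hat x)-\nabla F(x)\|+\gamma\|\hat x-x\|+\gamma R\vartheta.$$

By (3.2), (3.3), and $R\ge1$, the conditional expectation of the right side is at most

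$$2q+25\varepsilon+12\varepsilon(1+q)\le5q+37\varepsilon.$$

Lemma 3.4 completes the proof. ∎

### 3.3. Global Minimizers.

We turn to Algorithm 2. The first task is to show that its model is accurate and that a good plan is admissible.

LEMMA 3.6. *With probability at least $1-6\varepsilon$, the plan $\hat\mu$ satisfies*

$$\|z(\hat\mu)\|\le R+3\varepsilon,\qquad F(x(\hat\mu))\le F_*+7\varepsilon.$$

*Proof.* Write $g_i=g_{1/2}(v_i)$. Let $V$ be the span of the $g_i$, and let $\Pi$ be the orthogonal projector onto $V$. The $y_j$ are independent of $V$. We bound four errors.

*Inner products.* Let $f_i^{[l]}$ be the Hermite component of $f_i$ of degree $l$, so that $f_i^{[1]}(y)=g_i^Ty$. By Mehler's formula,

$$\mathbb E[a_{ij}\mid v_i,y_j]=g_i^Ty_j+\sum_{l\ge2}h^{l-1}f_i^{[l]}(y_j).$$

The sum has second moment at most $h^2$. The conditional variance of $a_{ij}$ is at most $2h^{-2}K^{-44}$. Hence $\mathbb E(a_{ij}-g_i^Ty_j)^2\le3K^{-22}$, and

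$$E_1=\max_i\Big(\frac1J\sum_j(a_{ij}-g_i^Ty_j)^2\Big)^{1/2}\quad\text{satisfies}\quad\mathbb EE_1^2\le3K^{-16}.$$

*Covariance.* The error $E_2=\|J^{-1}\sum_j\Pi y_jy_j^T\Pi-\Pi\|$ satisfies $\mathbb EE_2^2\le M(M+1)/J\le2K^{-16}$.

*Model.* Let $E_3=\sup_{x\in V\cap B_{2R}}|\tilde F(x)-F(x)|$. Since $2R\le K$, Lemma 3.1 gives $\mathbb EE_3\le\varepsilon^4+8K^{-6}\le\varepsilon^2$.

*Reference plan.* Let $x^\circ$ minimize $F(x)-\sqrt2\,s\,(R^2-\|x\|^2)^{1/2}$ over $B_R$. Then

$$F(x^\circ)\le F_*+\sqrt2\,sR\le F_*+2\varepsilon.$$

The square root has infinite inward slope at the boundary, so $\zeta^\circ=(R^2-\|x^\circ\|^2)^{1/2}$ is positive. Put $\omega^\circ=\zeta^\circ/s\le K$. The first-order condition reads

$$x^\circ=-\frac{\omega^\circ}{\sqrt2}\nabla F(x^\circ)=-\omega^\circ\,\mathbb Eg_{1/2}(v),\qquad v\sim\mathcal N(x^\circ,\tfrac12I).$$

The likelihood ratios $L_i=\exp(2v_i^Tx^\circ-\|x^\circ\|^2)$ satisfy $\mathbb EL_i^2\le e^{2R^2}$. Define $\mu^\circ=(\omega^\circ/M)\sum_iL_i\delta_{v_i}$. Then $z(\mu^\circ)$ is an average of independent vectors with mean $(x^\circ,\zeta^\circ)$. Consequently $E_4=\|z(\mu^\circ)-(x^\circ,\zeta^\circ)\|$ satisfies

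$$\mathbb EE_4^2\le2K^2e^{2R^2}/M\le2\varepsilon^4.$$

By Markov's inequality, the event

$$E_1+E_2\le K^{-7},\qquad E_3\le\varepsilon,\qquad E_4\le\varepsilon$$

fails with probability at most $4/K+\varepsilon+2\varepsilon^2\le6\varepsilon$. Assume from now on that it holds.

Consider a plan on the $v_i$ with $|\mu|\le K$, so that $\|x(\mu)\|\le K$. The root mean square over $j$ of $p_j(\mu)-x(\mu)^Ty_j$ is at most $KE_1$. The root mean square of $x(\mu)^Ty_j$ differs from $\|x(\mu)\|$ by at most $KE_2$. Therefore

$$\big|r(\mu)-\|x(\mu)\|\big|\le K^{-6}\le\varepsilon.\tag{3.4}$$

It follows that every admissible plan has $\|z(\mu)\|\le R+3\varepsilon\le2R$. Also, $\|z(\mu^\circ)\|\le R+\varepsilon$ implies $|\mu^\circ|\le K$, and then (3.4) shows that $\mu^\circ$ is admissible.

Since $\theta$ is $\Lambda$-Lipschitz, every admissible plan satisfies

$$|\hat F(\mu)-\tilde F(x(\mu))|\le\Lambda(1+2R)K^{-6}\le\varepsilon,$$

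and hence $|\hat F(\mu)-F(x(\mu))|\le2\varepsilon$. Comparing $\hat\mu$ with $\mu^\circ$ and using (1.5), we obtain

$$F(x(\hat\mu))\le F(x(\mu^\circ))+4\varepsilon\le F(x^\circ)+5\varepsilon\le F_*+7\varepsilon.\qquad∎$$

THEOREM 3.7. *Suppose Assumption 1 holds.*

(a) *If $C=B_R$, Algorithm 2 returns $\hat x\in C$ with $\mathbb EF(\hat x)-F_*\le31\varepsilon$, using*

$$O\big(nR^2\varepsilon^{-2}+(e^{R^2}/\varepsilon)^{78}\big)$$

*evaluations of $f$.*

(b) *For any compact convex $C\subseteq B_R$, a minimizer $\hat x$ of (2.5) over $C$, with $\Lambda=K$ and $J=nK^4$ evaluations, satisfies $\mathbb EF(\hat x)-F_*\le10\varepsilon$.*

*Proof.* (a) Steps 1 and 2 use $K^{28}+2K^{78}$ evaluations. Step 4 uses $N=O(nR^2\varepsilon^{-2}+K^6)$, because $m(K)\le K^4+K^3\sqrt n+1$.

Condition on Steps 1–3, and suppose that the conclusion of Lemma 3.6 holds. Since $N\ge n/s^2$, the number $r$ in Lemma 2.1 is at most $\|z(\hat\mu)\|\le R+3\varepsilon$. Since $N\ge m(|\hat\mu|)$, parts (b) and (c) of that lemma give

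$$\mathbb E\|\hat x-X\|=\mathbb E(\|X\|-R)_+\le6\varepsilon,\qquad\mathbb EF(X)\le F(x(\hat\mu))+6\varepsilon.$$

As $F$ is 1-Lipschitz, the conditional expected error is at most $19\varepsilon$. On the exceptional event the error is at most 2, which contributes at most $12\varepsilon$.

(b) Lemma 3.1 with $V=\mathbb R^n$ bounds the expected uniform error by $\varepsilon+8R^2/K\le5\varepsilon$. The error of a minimizer is at most twice the uniform error. ∎

Truncation brings us back to the hypotheses of [14].

COROLLARY 3.8. *Let $f$ satisfy (1.3), and let $C\subseteq B_R$ be compact and convex. For $k\ge1$, clip $2^{-k}f$ to $[-1,1]$. Let $\hat x_k$ be the result of applying Theorem 3.7 to this function with $\varepsilon=4^{-k}$. With probability one, $F(\hat x_k)\to F_*$. In particular, every limit point $x_*$ is a global minimizer and satisfies $\chi(x_*)=0$.*

*Proof.* Let $F^{(k)}$ be the convolution of $f$ clipped to $[-2^k,2^k]$, and let $\phi$ be the standard normal density. Then

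$$\sup_C|F^{(k)}-F|\le\int_{\{|f|>2^k\}}|f(y)|\sup_{x\in C}\phi(y-x)\,dy\longrightarrow0$$

by (1.3) and dominated convergence. The nonnegative variables $F^{(k)}(\hat x_k)-\min_CF^{(k)}$ have expectations at most $31\cdot2^{-k}$. Their sum is therefore finite almost surely, and they tend to zero. ∎

## 4. Lower Bounds.

In this section an algorithm may be randomized and adaptive, may evaluate $f$ anywhere, and returns a point $\hat x\in C$. Each proof draws $f$ at random and bounds the average error. We may thus fix the internal randomness of the algorithm, and some deterministic $f$ attains the bound.

We use the estimate [2, Lemma 2.2]

$$\mathbb P(u^Tw\ge t)\le e^{-dt^2/2},\tag{4.1}$$

valid for $u$ uniform on the unit sphere of $\mathbb R^d$, $\|w\|\le1$, and $t>0$. Gaussian concentration gives $\mathbb P(\|x+Z\|>10\sqrt n)\le e^{-32n}$ whenever $\|x\|\le\sqrt n$.

### 4.1. Balls.

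LEMMA 4.1. *Let $C=B_R$, $n\ge R^2$, and $0<a\le1/(50R)$. There is a random $f$ with $|f|\le1$ on which every algorithm with $N\le n/(2200a^2)$ evaluations has*

$$\mathbb E\chi(\hat x)\ge a/4,\qquad\mathbb E[F(\hat x)-F_*]\ge aR/2.$$

*Proof.* Draw $u\sim\mathcal N(0,I/n)$. Let $\psi_u(y)=-\frac12\sin(2a\,u^Ty)$ on $B_{10\sqrt n}$, and $\psi_u=0$ elsewhere. Partition this ball into finitely many small Borel cells $A$, with representatives $y_A\in A$. Given $u$, let $f$ be constant on each cell, equal to an independent sign with mean $\psi_u(y_A)$. Outside the ball let $f=0$.

*The objective is nearly linear.* We claim that a sufficiently fine partition gives

$$\mathbb E\eta\le a/100,\qquad\eta:=\sup_{x\in C}\|\nabla F(x)+au\|.\tag{4.2}$$

The convolution of the untruncated sine has gradient $-au\,e^{-2a^2\|u\|^2}\cos(2a\,u^Tx)$. On $C$ this is within $4a^3R^2\|u\|^3$ of $-au$. Since $\mathbb E\|u\|^3\le3^{3/4}$, the expected error is at most $0.004a$.

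The part removed by truncation is bounded by $a|u^Ty|\,\mathbf 1\{\|y\|>10\sqrt n\}$. By (1.4) and Hölder's inequality, it changes the gradient on $C$ by at most

$$a\|u\|(R+2)e^{-8n}\le0.002a\|u\|.$$

Finally, replace $\psi_u$ by $f$. At a fixed $x$, the change in the gradient has conditional mean of norm at most $a\|u\|$ times the largest cell diameter. Its conditional variance is at most a constant, depending on $n$, times the largest cell volume. It thus tends to zero in $L^2$ as the partition is refined. By (1.5) this change is uniformly Lipschitz in $x$, so a finite net of $C$ shows that its expected supremum also tends to zero. This proves (4.2).

*The output is weakly correlated with $u$.* Evaluations outside the ball or in a previously visited cell carry no information. Replace them by independent fair signs, and pad the run to length $N$ in the same way. The answers $b=(b_1,\dots,b_N)$ then have likelihood

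$$P_u(b)=\prod_t\tfrac12\big(1+b_t\psi_u(y_t)\big).$$

Here $y_t$ is determined by the earlier answers, and we take $y_t=0$ for a fair sign.

Given $u$, the score $\nabla_u\log P_u(b)$ is a sum of martingale differences. Their conditional second moments are

$$\frac{\|\nabla_u\psi_u(y_t)\|^2}{1-\psi_u(y_t)^2}\le\frac43\cdot100a^2n\le134a^2n.$$

Gaussian integration by parts in $u$ and the Cauchy–Schwarz inequality give

$$\mathbb E[u^T\hat x]=\frac1n\,\mathbb E\big[\hat x^T\nabla_u\log P_u(b)\big]\le R\sqrt{134a^2N/n}\le R/4.$$

*Conclusion.* Let $x^\circ=Ru/\|u\|$. Since $\mathbb E\|u\|\ge\sqrt{2/\pi}$, we have $\mathbb E[u^T(x^\circ-\hat x)]\ge0.54R$. The direction $(x^\circ-\hat x)/(2R)$ is feasible in (1.2). Hence

$$\chi(\hat x)\ge\frac{a\,u^T(x^\circ-\hat x)}{2R}-\eta,\qquad F(\hat x)-F(x^\circ)\ge a\,u^T(x^\circ-\hat x)-2R\eta.$$

Taking expectations and using (4.2) proves both claims. ∎

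THEOREM 4.2. *Let $C=B_R$ with $R\ge1$, and let $n\ge R^2$.*

(a) *If $\varepsilon R\le1/200$, every algorithm with at most $cn\varepsilon^{-2}$ evaluations has $\mathbb E\chi(\hat x)\ge\varepsilon$ for some $f$ with $|f|\le1$.*

(b) *If $\varepsilon\le1/100$, every algorithm with at most $c(nR^2\varepsilon^{-2}+e^{R^2/200})$ evaluations has $\mathbb EF(\hat x)-F_*\ge\varepsilon$ for some $f$ with $|f|\le1$.*

*Proof.* Lemma 4.1 with $a=4\varepsilon$ gives (a). With $a=2\varepsilon/R$ it gives the first term in (b). For $R<10$ that term absorbs the second.

Let $R\ge10$, and draw $u$ uniformly from the unit sphere. Let $f=-1$ on $\{y:u^Ty\ge R,\ \|y\|\le10\sqrt n\}$, and $f=0$ elsewhere. Then $F(Ru)\le-\frac12+e^{-32n}$.

Consider the run in which all answers are zero, and suppose that it has at most $e^{R^2/200}/10$ evaluations. Its evaluation points and its output $x_0$ do not depend on $u$. By (4.1), with probability at least $0.9-e^{-n/8}$ none of these points lies in the support of $f$ and $u^Tx_0<R/2$. In that case $\hat x=x_0$ and $F(\hat x)\ge-e^{-R^2/8}$. The expected error is therefore at least $1/4$. ∎

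### 4.2. General Convex Sets.

On a ball, the exponential cost of global minimization is added to the cost of the dimension. The last theorem shows that on other convex sets the two costs can multiply.

THEOREM 4.3. *Let $R\ge10$, and let $n$ be sufficiently large in terms of $R$. There is a polytope $C\subset B_R$ on which every algorithm with at most $c\,n\,e^{R^2/32}$ evaluations has $\mathbb EF(\hat x)-F_*\ge1/4$ for some $f$ with $|f|\le1$.*

*Proof.* Let $l=\lfloor e^{R^2/32}\rfloor\ge22$, $d=n-l$, and $Q=\lfloor d/400\rfloor$. For large $n$ we have $lQ/20\ge c\,n\,e^{R^2/32}$, so it suffices to consider algorithms with at most $lQ/20$ evaluations.

*The feasible set.* Let $\mathcal A$ be the family of intersections of at most $Q$ open or closed halfspaces of $\mathbb R^d$. Its Vapnik–Chervonenkis dimension is $D=O(dQ\log(Q+1))$ [3]. By [18], for any $\delta\in(0,\frac12)$, a probability measure is approximated within $\delta$ on every member of such a family by the empirical measure of some $O(D\delta^{-2}\log(D/\delta))$ points sampled from it.

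Apply this to the uniform measure on the unit sphere, with $\delta=2^{-Q}/100$. We obtain a multiset $U$ of unit vectors with $|U|\le4^Qd^{O(1)}$. Let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^l$, and set

$$C=\operatorname{conv}\{\tfrac R2\mathbf e_1,\dots,\tfrac R2\mathbf e_l\}\times\operatorname{conv}U\subset B_R.$$

*The objective.* Write $y=(y',y'')\in\mathbb R^l\times\mathbb R^d$. We say that $y$ lies in region $j$ if $j$ is the first index of a largest coordinate of $y'$. Given unit vectors $u_1,\dots,u_l$, define $f$ on region $j$ to be $-1$ if $u_j^Ty''>0$, and $1$ otherwise. Then

$$F(x)=-\sum_j\pi_j(x')H(u_j^Tx''),$$

where $H(t)=2\,\mathbb P(Z_1<t)-1$ and $\pi_j(x')$ is the probability that $x+Z$ lies in region $j$.

Choose $j_*$ uniformly, draw $u_{j_*}$ uniformly from $U$, and draw the other $u_j$ uniformly from the sphere, all independently. We have

$$\pi_j(\tfrac R2\mathbf e_j)\ge1-le^{-R^2/16}\ge0.95,\qquad H(1)\ge0.68.$$

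Evaluating $F$ at $(\frac R2\mathbf e_{j_*},u_{j_*})$ therefore shows that $F_*\le-0.59$.

By (4.1), outside an event of probability at most $l|U|e^{-d/200}=o(1)$, we have $u_j^Tx''\le0.1$ for all $j\ne j_*$ and all $x\in C$. Since $H(0.1)\le0.08$, it follows that

$$\mathbb E[F(\hat x)-F_*]\ge0.51-\mathbb E\pi_{j_*}(\hat x')-o(1).\tag{4.3}$$

*The special region is not found.* Let $\Psi_j=\pi_j(\hat x')$ if the algorithm makes at most $Q$ evaluations in region $j$, and $\Psi_j=1$ otherwise. In every run, $\sum_j\Psi_j\le1+l/20$. In particular, this holds when all the $u_j$ are uniform on the sphere.

Fix $j$ and all $u_i$ with $i\ne j$. Then $\Psi_j\in[0,1]$ is determined by the first $Q$ answers in region $j$. As a function of $u_j$, it is constant on each of at most $2^Q$ members of $\mathcal A$ that partition the sphere. Drawing $u_j$ from $U$ instead of the sphere thus changes its expectation by at most $2^Q\delta=1/100$. Averaging over $j$, we obtain

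$$\mathbb E\pi_{j_*}(\hat x')\le\frac1l+\frac1{20}+\frac1{100}\le0.11.$$

Substitution into (4.3) proves the theorem. ∎

## 5. Concluding Remarks.

For bounded $f$ on a ball, we have determined the cost of (1.1) up to constant factors in high dimension. Stationarity costs $\Theta(n\varepsilon^{-2})$ evaluations when $\varepsilon R\le1/200$ and $n\ge R^4\varepsilon^{-6}$. Global optimality costs $\Theta(nR^2\varepsilon^{-2})$ evaluations when $\varepsilon\le1/100$ and $n\ge(e^{R^2}/\varepsilon)^{78}$. Both orders are already necessary for nearly linear objectives.

The exponents in the dimension-free terms are large, and we have not tried to minimize them. Our sharp bounds do not cover the low-dimensional problems for which the method of [14] was designed, and we prove nothing new about that method itself.

Two questions remain open here. Theorem 4.2(a) does not settle the optimal cost of stationarity when $R$ is much larger than $1/\varepsilon$. Theorem 4.3 concerns global minimization only, and we do not know whether the bound of Theorem 3.5 holds for every compact convex set.
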